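\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sort}{\mathsf{sort}}
\newcommand{\reg}{\mathsf{regular}}
\newcommand{\nt}[1]{\langle #1\rangle}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill\rule{1.5mm}{3mm}\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Sortedness with side constraints:\\[1mm] an algorithm for automata and three dichotomies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.5mm}

\noindent{\bf Abstract}

In Constraint Programming, the $\sort(U,V)$ constraint is posted in order to state further conditions on the sorted list $V$. Rusu (2015) proved that it is intractable over arbitrary domains. We show that, when the variables in $U$ have interval domains, the conjunction of $\sort(U,V)$ with any finite automaton reading $V$ can be made domain consistent in time polynomial in the number of variables, the number of values and the size of the automaton. The domains in $V$ are arbitrary, and each variable in $U$ may also be given an interval of positions. As a consequence, bounds$(\Z)$ consistency is tractable for every symmetric constraint whose sorted solutions are recognised by an automaton that can be built in polynomial time. The same holds for the conjunction of a fixed number of such constraints on the same variables. We then prove three dichotomies between polynomial and NP-hard cases. They classify sortedness by the shapes of the domains and, for interval domains in $U$, by the scopes and by the relations of table constraints on $V$.

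\noindent\rule{\textwidth}{0.5mm}

\section{Introduction}

Many global constraints are {\em symmetric}, {\em i.e.} their truth value does not change when the variables are permuted. Polynomial algorithms for bounds consistency have been found for them one at a time: for {\sf alldifferent} \cite{puget}, global cardinality \cite{gcc}, {\sf nvalue} \cite{nvalue}, {\sf inter-distance} \cite{interdistance}, soft equality \cite{soft}, and the conjunction of {\sf alldifferent} with a bound on the sum \cite{alldiffsum}. These constraints become much simpler when the variables are known to be in nondecreasing order (see for instance \cite{incnvalue}), since a small automaton can then check them.

The sortedness constraints $\sort(U,V)$ \cite{older} and $\sort(U,V,P)$ \cite{zhou} make this simplification available in a model \cite{pearl}. Every symmetric constraint on $U$ is the conjunction of $\sort(U,V)$ with a {\em side constraint} on the sorted list $V$. For $\sort(U,V)$ alone, bounds consistency is tractable \cite{bleuzen,mehlhorn}, whereas Rusu \cite{rusu} showed that finding a support over arbitrary domains is NP-complete. However, propagating the sortedness constraint and the side constraint separately loses pruning \cite{multiset}. The useful question is therefore which conjunctions are tractable.

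In this paper we show that, over interval domains for $U$ and $P$, {\em every} side constraint given by a finite automaton can be propagated together with sortedness. The running time is polynomial in the number of variables, the number of values and the size of the automaton. One algorithm thus covers all the constraints listed above, as well as their conjunctions with one another and with conditions on the variance, the median or the Gini index. We then locate the boundary of tractability in three directions, assuming P$\neq$NP.

\begin{itemize}
\item {\em Domains.} Classify domains by the way values and non-values alternate. Then $\sort(U,V)$ is tractable exactly when the domains in $U$ are intervals or complements of intervals, or the domains in $V$ are intervals.
\item {\em Scopes.} Take interval domains in $U$, and table constraints on $V$ whose graph belongs to a class closed under deleting vertices and edges. The conjunction is tractable exactly when the matchings between a prefix of $V$ and the remaining suffix have bounded size.
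\item {\em Relations.} Take interval domains in $U$, arbitrary domains in $V$, and table constraints on $V$ whose relations are prescribed up to an increasing renaming of the values in each coordinate. The conjunction is tractable exactly when all the relations are closed under minimum, or all under maximum, or all under median.
\end{itemize}

The algorithm rests on an exchange argument from scheduling, in which the job with the latest deadline splits the other jobs according to their release times. This argument underlies the dynamic programs of Baptiste \cite{baptiste99,baptiste06} and of Even et al.\ \cite{even}, which are the closest earlier work. Each of these treats a particular objective, with an order of the deadlines fixed in advance. We extend the argument to paths in an arbitrary acyclic graph, where the order of the deadlines depends on the unknown path.

Section \ref{s:def} gives the definitions. In Section \ref{s:links} we restate the search for a support as a path problem, and we associate a context-free grammar with this problem. Section \ref{s:correct} proves that the grammar is correct. We deduce the tractability results in Section \ref{s:tract} and prove the dichotomies in Section \ref{s:dich}. Section \ref{s:concl} concludes.

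\section{Constraints and consistency}\label{s:def}

We write $[a..b]$ for the {\em interval} of integers from $a$ to $b$, and $\Dom(w)$ for the domain of a variable $w$. The variables in $U=(u_1,\ldots,u_n)$ and $V=(v_1,\ldots,v_n)$, where $n\geq 1$, have nonempty domains included in $[1..d]$. A {\em co-interval} is the complement of an interval in $[1..d]$. Except in Theorem \ref{t:binary}, the number $d$ counts towards the size of the input.

A {\em support} of a constraint is an assignment of values from the domains that satisfies it. A conjunction is always regarded as one constraint. A constraint is {\em domain consistent} if every value in every domain occurs in a support. It is {\em range consistent} if every such value occurs in a support once each domain has been replaced by the smallest interval containing it. It is {\em bounds$(\Z)$ consistent} if the latter property holds for the minimum and the maximum of each domain. We use the following constraints.

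\begin{itemize}
\item $\sort(U,V)$ holds if $V$ is the nondecreasing rearrangement of $U$.
\item $\sort(U,V,P)$, where $P=(p_1,\ldots,p_n)$, holds if $V$ is nondecreasing, $P$ is a permutation of $[1..n]$, and $u_i=v_{p_i}$ for all $i$. Thus $p_i$ is the {\em position} of $u_i$, and ties may be broken in any way. When $\Dom(p_i)=[1..n]$ for all $i$, we recover $\sort(U,V)$.
\item $\reg(\cA,V)$ \cite{pesant} holds if the finite automaton $\cA$ accepts the word $v_1\cdots v_n$. The automaton is part of the input and may be nondeterministic. Its transitions are triples $(q,c,q')$ with $c\in[1..d]$, and $|\cA|$ is their number. Decision diagrams that read $V$ from left to right are a special case.
\item A {\em table constraint} is given by a list of variables, called its {\em scope}, and by the list of the tuples it allows.
\end{itemize}

We shall need the usual form of Hall's theorem for intervals.

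\begin{claim}\label{c:hall}
Assume that the domains in $U$ are intervals, and let $g(I)$ be the number of variables in $U$ whose domain is included in $I$. A nondecreasing list of $n$ values is the sorted list of an assignment of $U$ if and only if every interval $I$ contains at least $g(I)$ of its entries.
\end{claim}

\begin{proof}
The condition is clearly necessary. Conversely, the union of the domains of any set of variables splits into maximal intervals, and each of these domains lies in one of them. The condition therefore implies Hall's condition for matching the variables with the entries.
\end{proof}

\noindent{\bf Example.} Let $\Dom(u_1)=[2..3]$, $\Dom(u_2)=[1..4]$, $\Dom(v_1)=[1..2]$ and $\Dom(v_2)=[3..4]$. Both $\sort(U,V)$ and $v_1+v_2=5$ are domain consistent. Their conjunction forces $V=(2,3)$, and removes $1$ and $4$ from $\Dom(u_2)$.

\section{Links between sortedness, paths and grammars}\label{s:links}

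Let $G$ be a directed acyclic graph with a source $s$, which has no entering arc, and a sink $t$, which has no leaving arc. The other vertices are {\em inner}. We are given $n\geq1$ {\em items} $1,\ldots,n$, and for each item $i$ a set $W_i$ of inner vertices, called its {\em window}. A list of vertices {\em fits} a set $J$ of items if there is a bijection from $J$ to the list that places every item in its window. A path from $s$ to $t$ is {\em feasible} if its inner vertices fit $[1..n]$.
\medskip

\noindent{\sc PathSupport}

\noindent{\bf Instance:} A directed acyclic graph $G$ with source $s$, sink $t$ and windows $W_1,\ldots,W_n$.

\noindent{\bf Question:} Is there a feasible path?
\medskip

Write $x\preceq y$ if $y$ can be reached from $x$, allowing $x=y$. A window $W$ is {\em convex} if $x\preceq y\preceq x'$ and $x,x'\in W$ imply $y\in W$. It is {\em wrapping} if it is given as a disjoint union $A\cup B$, where $A$ is closed downwards and $B$ is closed upwards for $\preceq$ among the inner vertices.

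We associate an instance with $\sort(U,V,P)\wedge\reg(\cA,V)$ as follows. The inner vertices are the pairs $(j,\tau)$, where $j\in[1..n]$ and $\tau=(q,c,q')$ is a transition with $c\in\Dom(v_j)$. We call $j$ the {\em position} and $c$ the {\em value} of this vertex. There is an arc from $(j,\tau)$ to $(j+1,\tau')$ if $\tau'$ starts in the state where $\tau$ ends and the value does not decrease. There is an arc from $s$ to $(1,\tau)$ if $\tau$ starts in an initial state, and from $(n,\tau)$ to $t$ if $\tau$ ends in a final state. The window $W_i$ consists of the vertices with position in $\Dom(p_i)$ and value in $\Dom(u_i)$.

\begin{claim}\label{c:link}
The supports of the conjunction are exactly the assignments obtained by taking a feasible path with a placement of the items on it, reading $V$ along the path, and giving to $p_i$ and $u_i$ the position and the value of the vertex of item $i$. The window $W_i$ is convex if $\Dom(u_i)$ and $\Dom(p_i)$ are intervals. It is wrapping if $\Dom(u_i)$ is a co-interval and $\Dom(p_i)=[1..n]$.
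\end{claim}

\begin{proof}
The paths from $s$ to $t$ are the accepting runs of $\cA$ on the nondecreasing assignments of $V$. A placement on such a path is a permutation $P$ with $p_i\in\Dom(p_i)$ and $v_{p_i}\in\Dom(u_i)$. Positions and values do not decrease along arcs, which gives convexity. For a co-interval, take for $A$ the vertices with value below the missing interval and for $B$ the rest of the window.
\end{proof}

We now consider any instance of {\sc PathSupport} with convex windows, and we build a grammar for its feasible paths. Attach to each vertex $x$ a set $R(x)$ of {\em released} items and a set $E(x)$ of {\em expired} items, such that:

\begin{itemize}
\item[{\em A1.}] $R(s)=E(s)=\emptyset$ and $R(t)=E(t)=[1..n]$;
\item[{\em A2.}] $R(x)\subseteq R(y)$ and $E(x)\subseteq E(y)$ whenever $x\preceq y$;
\item[{\em A3.}] an inner vertex $x$ belongs to $W_i$ if and only if $i\in R(x)\setminus E(x)$.
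\end{itemize}

Such sets exist. For inner $x$, put $i$ in $R(x)$ if some $w\in W_i$ satisfies $w\preceq x$, and in $E(x)$ if no $w\in W_i$ satisfies $x\preceq w$. Then {\em A3} follows from convexity.

An ordering $k_1,\ldots,k_n$ of the items {\em suits} a path if $E(x)$ is an initial segment of it for every vertex $x$ of the path. A {\em step} is a pair $(T,k)$, where $T$ is a set of items and $k$ is an item not in $T$. The steps of an ordering are the $n$ pairs $(\{k_1,\ldots,k_{h-1}\},k_h)$. A set $\cS$ of steps is {\em sufficient} if, for every path from $s$ to $t$, it contains all the steps of some ordering that suits this path. Different paths may need different orderings, but these orderings have few steps in total.

\begin{claim}\label{c:steps}
If $G$ has $a$ arcs, then a sufficient set of at most $na$ steps can be built in polynomial time.
\end{claim}

\begin{proof}
For each arc $(x,y)$ and each $k\in E(y)\setminus E(x)$, take the step $(T,k)$ with $T=E(x)\cup\{i\in E(y)\mid i<k\}$. Given a path, order the items by the first vertex of the path at which they are expired, and break ties by their numbers. This ordering suits the path, and all its steps have been taken.
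\end{proof}

Fix a sufficient set $\cS$. The terminals of the grammar are the inner vertices. Its nonterminals have the form $\nt{T,x,y}$, where $T$ is a set of items and $x,y$ are vertices. The start symbol is $\nt{[1..n],s,t}$. With $(T,k)$ ranging over $\cS$, the rules are:
\begin{align}
\nt{\emptyset,x,y}&\to\varepsilon &&\text{if $(x,y)$ is an arc,}\label{r0}\\
\nt{T\cup\{k\},x,y}&\to\nt{T,x,y} &&\text{if $k\notin R(y)\setminus R(x)$,}\label{r1}\\
\nt{T\cup\{k\},x,y}&\to\nt{T,x,z}\ z\ \nt{T,z,y} &&\text{if $k\in R(y)\setminus R(x)$, $z\in W_k$.}\label{r2}
\end{align}
If $G$ has $N$ vertices, there are $O(N^2+|\cS|N^3)$ rules. The nonterminal $\nt{T,x,y}$ is intended to place, strictly between $x$ and $y$, the items of
$$J(T,x,y)=T\cap\bigl(R(y)\setminus R(x)\bigr).$$

\noindent{\bf Example.} Let $\Dom(u_1)=[2..3]$ and $\Dom(u_2)=[1..4]$, with no other restriction. Item 2 expires last, so the grammar places it first. If it receives the value $1$, then item 1 is not yet released and goes to its right. This gives the lists $12$ and $13$. Otherwise item 1 goes to its left, which gives $22$, $23$, $24$, $33$ and $34$. Each of the seven sorted lists is obtained once.

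\section{The grammar generates the feasible paths}\label{s:correct}

\begin{claim}\label{c:sound}
Every word derived from $\nt{T,x,y}$ is the list of the vertices strictly between $x$ and $y$ on a path from $x$ to $y$, and it fits $J(T,x,y)$.
\end{claim}

\begin{proof}
We use induction on $|T|$. The case of rule (\ref{r0}) is immediate, and rule (\ref{r1}) does not change the set $J$. For rule (\ref{r2}), the two paths given by induction form a path through $z$. By {\em A2} we have $R(x)\subseteq R(z)\subseteq R(y)$. Hence $J(T\cup\{k\},x,y)$ is the disjoint union of $J(T,x,z)$, $\{k\}$ and $J(T,z,y)$, and it remains to place $k$ on $z$.
\end{proof}

\begin{claim}\label{c:complete}
The list of the inner vertices of every feasible path is derived from the start symbol.
\end{claim}

\begin{proof}
Fix a feasible path. Let $k_1,\ldots,k_n$ be an ordering that suits it and has its steps in $\cS$, and let $T_h=\{k_1,\ldots,k_h\}$. We prove the following by induction on $h$: if $x$ precedes $y$ on the path and the list of the vertices strictly between them fits $J=J(T_h,x,y)$, then $\nt{T_h,x,y}$ derives this list. By {\em A1}, the claim is the case $h=n$, $x=s$, $y=t$.

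For $h=0$ the list is empty and rule (\ref{r0}) applies. Let $h\geq1$ and $k=k_h$. If $k\notin J$, use rule (\ref{r1}) and the induction hypothesis. Otherwise, choose a placement of $J$ on the list in which the vertex $z$ of $k$ comes as late as possible.

Every item placed before $z$ belongs to $R(z)$, by {\em A2} and {\em A3}. We show that no item placed after $z$ does. Suppose that $i\in R(z)$ is placed on a later vertex $z'$. Then $i\notin E(z')$, so $i\notin E(z)$, and thus $z\in W_i$. Moreover $i$ precedes $k$ in the ordering and $E(z')$ is an initial segment, so $k\notin E(z')$. Since $k\in R(z)\subseteq R(z')$, we have $z'\in W_k$. Exchanging $i$ and $k$ now contradicts the choice of $z$.

The items placed before $z$ are therefore those of $J(T_{h-1},x,z)$, and the items placed after $z$ are those of $J(T_{h-1},z,y)$. Rule (\ref{r2}) and the induction hypothesis complete the derivation.
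\end{proof}

\begin{claim}\label{c:unique}
Assume that one ordering suits all the paths, and that $\cS$ consists of its $n$ steps. Then every feasible path has exactly one derivation tree.
\end{claim}

\begin{proof}
A nonterminal now determines the type of the rule applied to it and the step used. It suffices to show that, in rule (\ref{r2}), the derived word $z_1\cdots z_m$ determines $z$. Suppose that both $z_h$ and $z_{h'}$ are possible, with $h<h'$, and let $J'=J(T,x,y)$. We apply Claim \ref{c:sound} to the left part of each derivation. The first derivation gives $|J'\cap R(z_h)|=h-1$. In the second one, $z_1,\ldots,z_h$ receive distinct items of $J'$, and these all belong to $R(z_h)$. This is a contradiction.
\end{proof}

To deal with wrapping windows, we close the path into a cycle and cut it again at a suitable vertex.

\begin{claim}\label{c:wrap}
From an instance whose windows are convex or wrapping, one can build in polynomial time instances $G_z$ with convex windows, one for each inner vertex $z$, with the following property. A set is the set of inner vertices of a feasible path of $G$ if and only if it is the set of inner vertices of a feasible path of some $G_z$.
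\end{claim}

\begin{proof}
Fix $z$. Call an inner vertex $x$ {\em early} if $x\preceq z$, and {\em late} if $z\preceq x$ and $x\neq z$. These are the inner vertices of $G_z$, which has a new source and a new sink. Keep the arcs joining two early or two late vertices. Add an arc from every late predecessor of $t$ to every early successor of $s$. Join the new source to the late successors of $z$ and, if $(z,t)$ is an arc of $G$, to the early successors of $s$. Finally, join $z$ to the new sink. The graph $G_z$ is acyclic. The lists of inner vertices of its paths from source to sink are exactly the lists $x_{h+1}\cdots x_m\,x_1\cdots x_h$, where $s\,x_1\cdots x_m\,t$ is a path of $G$ and $x_h=z$.

The windows are reduced as follows.
\begin{itemize}
\item Let $W_i$ be convex. Keep its early vertices if it has any, and its late vertices otherwise.
\item Let $W_i=A_i\cup B_i$ be wrapping and not convex. If $z\in B_i$, keep the early vertices of $B_i$. Otherwise keep the late vertices of $B_i$ and the early vertices of $A_i$.
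\end{itemize}
No arc of $G_z$ goes from an early vertex to a late one, so the early part and the late part of a convex set of $G$ are each convex in $G_z$. This settles every case but the last. In that case, let $y$ lie between two kept vertices $x$ and $x'$ in $G_z$. If $y$ is late, then $x$ is late, so $x\in B_i$ and $y\in B_i$. If $y$ is early, then $x'$ is early, so $x'\in A_i$ and $y\in A_i$. All the new windows are thus convex. As they are subsets of the old ones, a feasible path of $G_z$ gives a feasible path of $G$.

Conversely, let $s\,x_1\cdots x_n\,t$ be feasible in $G$. For a convex window, let $\sigma_i$ be the first index $j$ with $x_j\in W_i$. For any other window, let $\sigma_i$ be the first index with $x_j\in B_i$, or $1$ if there is none. Define the {\em delay} $\delta_i(j)=(j-\sigma_i)\bmod n$. The indices allowed for item $i$ form a cyclic interval starting at $\sigma_i$. Hence an index with smaller delay than an allowed index is itself allowed.

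Choose a placement with minimum total delay, and let $j_i$ be the index of item $i$. Say that $i$ {\em passes} an index $h$ if $\delta_i(h)<\delta_i(j_i)$. Suppose that every index $h$ is passed by some item, and let $f(h)$ be the index occupied by such an item. The map $f$ has a cycle. For each $h$ on this cycle, move the item at $f(h)$ to $h$. We obtain a placement with smaller total delay, a contradiction.

Some index $h$ is therefore passed by no item. This means that $j_i\in[\sigma_i..h]$ if $\sigma_i\leq h$, and that $j_i\in[\sigma_i..n]\cup[1..h]$ otherwise. We check that each item lies in its reduced window for $z=x_h$.

Let $W_i$ be convex. If it has no early vertex, then $j_i>h$. If it has one, then $\sigma_i\leq h$, since otherwise convexity would give $x_h\in W_i$; hence $j_i\leq h$. Now let $W_i$ be wrapping and not convex. If $z\in B_i$, then $\sigma_i\leq j_i\leq h$, and the item is on an early vertex of $B_i$. If $z\notin B_i$, then either $j_i\leq h$ and the item is on an early vertex of $A_i$, or $j_i\geq\sigma_i>h$ and it is on a late vertex of $B_i$.
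\end{proof}

\begin{thm}\label{t:path}
{\sc PathSupport} is solvable in polynomial time when every window is convex or wrapping. Given integer costs on the inner vertices, a feasible path of minimum cost can then be found in polynomial time.
\end{thm}

\begin{proof}
By Claim \ref{c:wrap}, we may assume that the windows are convex. By Claims \ref{c:steps}, \ref{c:sound} and \ref{c:complete}, the grammar has polynomial size and generates exactly the feasible paths. The cheapest word derived from each nonterminal $\nt{T,x,y}$ is computed from the rules, in increasing order of $|T|$.
\end{proof}

\section{Tractability of sortedness with an automaton}\label{s:tract}

We can now prove the main result.

\begin{thm}\label{t:main}
Consider $\sort(U,V,P)\wedge\reg(\cA,V)$, with arbitrary domains in $V$. Assume that, for each $i$, either $\Dom(u_i)$ and $\Dom(p_i)$ are intervals, or $\Dom(u_i)$ is a co-interval and $\Dom(p_i)=[1..n]$. The following can be done in time polynomial in $n$, $d$ and $|\cA|$ (and, for b, in the length of the costs):

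a) enforcing domain consistency;

b) finding a support and an accepting run of minimum cost, given integer costs on the transitions;

c) counting the lists $V$ that occur in a support, provided that $\cA$ is deterministic, all the domains in $U$ are intervals, and $\Dom(p_i)=[1..n]$ for all $i$.
\end{thm}

\begin{proof}
Part b) follows from Claim \ref{c:link} and Theorem \ref{t:path}. For part a), take each item $i$ and each $x\in W_i$ in turn, and solve the instance in which $W_i$ is replaced by the convex set $\{x\}$. If there is a feasible path and $x$ has position $j$ and value $c$, then $u_i=c$, $p_i=j$ and $v_j=c$ are supported. Every supported value is found in this way.

For part c), write $\Dom(u_i)=[a_i..b_i]$. For an inner vertex $x$ of value $c$, take $R(x)=\{i\mid a_i\leq c\}$ and $E(x)=\{i\mid b_i<c\}$. These sets satisfy {\em A2} and {\em A3}, and an ordering of the items by nondecreasing $b_i$ suits all the paths. Since $\cA$ is deterministic, distinct paths carry distinct lists $V$. By Claim \ref{c:unique} it suffices to count the derivation trees, again in increasing order of $|T|$.
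\end{proof}

\begin{cor}\label{c:sym}
Let a symmetric constraint on $U$ be given by an automaton $\cA$ which accepts a nondecreasing word of length $n$ if and only if this word satisfies the constraint. Then range consistency and bounds$(\Z)$ consistency can be enforced in time polynomial in $n$, $d$ and $|\cA|$. The same holds for the conjunction of a fixed number of such constraints on $U$.
\end{cor}

\begin{proof}
Replace each domain in $U$ by the smallest interval containing it, and apply Theorem \ref{t:main} with unrestricted $V$ and $P$. Remove from the actual domains the unsupported values, or only the unsupported bounds, and repeat. There are at most $nd$ removals. For a conjunction, use the product of the automata.
\end{proof}

Here is a convenient way of producing such automata. Put $v_0=0$ and $v_{n+1}=d+1$, and let $\ell_j$ be the number of occurrences of $v_j$ among $v_1,\ldots,v_j$. A {\em statistic} of $U$ is the sum, the minimum or the maximum of the terms
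$$\varphi(j,v_{j-1},v_j,\ell_{j-1}),\qquad 1\leq j\leq n+1,$$
where $V$ is the sorted list of $U$ and $\varphi$ is a table of integers.

\begin{cor}\label{c:stat}
Fix $r$. Consider a constraint stating a condition, checkable in polynomial time, on $r$ statistics of $U$ whose tables have entries in $[-K..K]$. Range consistency can be enforced for this constraint in time polynomial in $n$, $d$ and $K$.
\end{cor}

\begin{proof}
After reading $j$ letters, an automaton stores $j$, $v_j$, $\ell_j$ and the $r$ partial results. Each partial result has absolute value at most $(n+1)K$. A state with $j=n$ is final if the condition holds once the last terms are included. Now apply Corollary \ref{c:sym}.
\end{proof}

When $v_j>v_{j-1}$, the arguments of the $j$th term determine the multiplicities of all the values in $[v_{j-1}..v_j-1]$. The following quantities are therefore statistics: the number of distinct values, the number of pairs of equal variables, the largest and the smallest positive multiplicity, and the number of values whose multiplicity is not an allowed one. So are the smallest distance between two variables, the sums $\sum u_i$ and $\sum u_i^2$, and every ordered weighted sum $\sum w_jv_j$ with integer weights. The last form includes the median and, for $w_j=2j-n-1$, the numerator $\sum_{i<i'}|u_i-u_{i'}|$ of the Gini index. For instance, a cardinality constraint, a number of distinct values, a variance and a Gini index can be imposed simultaneously and propagated as one constraint.

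\begin{rem}\rm
Part c) of Theorem \ref{t:main} counts the solutions of a symmetric constraint up to rearrangement. Counting the solutions themselves is \#P-complete, already for {\sf alldifferent} on intervals, by the result of Liu and Meng on perfect matchings of monotone graphs \cite{liumeng}.
\end{rem}

The dependence on $d$ can often be removed. In a {\em gap automaton}, each transition carries an interval $I$ of values and an interval $\Delta$ of nonnegative integers, which may be unbounded above. The transition can read $v_j$ if $v_j\in I$ and either $j=1$ or $v_j-v_{j-1}\in\Delta$. The {\em gap constants} are the finite endpoints of the intervals $\Delta$. The constants $0$ and $1$ suffice for counting multiplicities, and one constant suffices for {\sf inter-distance}.

\begin{thm}\label{t:binary}
Fix $\kappa$. Assume that all the domains are intervals and that all the numbers are written in binary. Bounds$(\Z)$ consistency can be enforced in polynomial time for the conjunction of $\sort(U,V,P)$ with a gap automaton on $V$ that has at most $\kappa$ distinct gap constants.
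\end{thm}

\begin{proof}
Let $B$ be the set of the endpoints of the domains in $U$ and $V$ and of the intervals $I$. Let $C$ be the set of the numbers $b+\sum_\gamma m_\gamma\gamma$, where $b\in B$, $\gamma$ ranges over the gap constants, and $m_\gamma\in[-n..n]$. Then $|C|\leq|B|(2n+1)^\kappa$.

Take a support, and fix $P$ and an accepting run. The remaining conditions bound each $v_j$ by elements of $B$, and each difference $v_j-v_{j-1}$ by gap constants. Their solutions are closed under componentwise minimum, so there is a least solution. Cut it into maximal blocks in which every difference of consecutive entries equals an endpoint of its interval $\Delta$. Each block contains an entry equal to one of its lower bounds, since otherwise the whole block could be decreased by $1$. The least solution therefore has all its values in $C$. By symmetry, so does the greatest solution.

Since $u_i=v_{p_i}$, the extreme supported values of all the variables occur in supports in which $U$ and $V$ take their values in $C$. Renumber $C$ as $[1..|C|]$, turn the gap automaton into an ordinary one by storing the last value in the state, and apply Theorem \ref{t:main}.
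\end{proof}

The trivial automaton gives bounds$(\Z)$ consistency for $\sort(U,V,P)$, with $P$ read as positions. This case was raised in the conclusion of \cite{rusu}.

\section{Three dichotomies for sortedness constraints}\label{s:dich}

In this section the problem is always to decide whether a support exists. It belongs to NP in every case.

\subsection*{Restricting the domains}

A {\em shape} is a nonempty word in which the letters $0$ and $1$ alternate. A domain has shape $w$ if $[1..d]$ can be cut into $|w|$ consecutive, possibly empty, intervals, such that the domain is the union of those corresponding to the letters $1$. Intervals have shape $010$ and co-intervals have shape $101$. The next theorem sharpens the NP-completeness result of \cite{rusu}.

\begin{thm}\label{t:shape}
Let $\Sigma_U$ and $\Sigma_V$ be sets of shapes. Consider $\sort(U,V)$, where every domain in $U$ has a shape in $\Sigma_U$ and every domain in $V$ has a shape in $\Sigma_V$. The problem is polynomial if all the shapes in $\Sigma_U$ have length at most $3$, or if no shape in $\Sigma_V$ contains $101$. Otherwise it is NP-hard.
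\end{thm}

\begin{proof}
In the first case the domains in $U$ are intervals or co-intervals, and Theorem \ref{t:main} applies. In the second case $\Dom(v_j)$ is an interval $[l_j..r_j]$, and a standard flow model applies. Let $F(c)$ be the number of variables in $U$ with value at most $c$. Then $v_j\in[l_j..r_j]$ if and only if $F(l_j-1)<j\leq F(r_j)$. Build a path $1\to2\to\cdots\to d+1$, and let each $u_i$ send one unit of flow to the sink $d+1$, entering the path at a value in its domain. The arc $(c,c+1)$ carries $F(c)$ units. The supports thus correspond to the integer flows that respect given lower and upper bounds.

In the remaining case, a shape in $\Sigma_V$ contains $101$ and a shape in $\Sigma_U$ contains $1010$ or $0101$. Reversing the order of the values and of the positions exchanges the last two words, so we may assume that $1010$ occurs. We reduce from {\sc Exact Cover by 3-Sets} \cite{garey}, with triples $S_1,\ldots,S_m\subseteq[1..3q]$ and $m\geq q$. Put $M=6q+2$, $d=M+3m$ and $z_j=M+3j-1$. The list $U$ contains one variable with domain $\{M\}$ and, for each $j\in[1..m]$:
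\begin{itemize}
\item one variable with domain $\{z_j\}$;
\item six {\em main} variables, with domains $[1..e]\cup\{z_j-1\}$ and $[1..M-e]\cup\{z_j-1\}$ for $e\in S_j$;
\item six {\em spare} variables, with domain $[1..M/2]\cup\{z_j+1\}$.
\end{itemize}
The numbers $e$, $M-e$ and $M/2$ are the {\em thresholds} of these variables. For each $j$, the main thresholds sum to $3M$, and so do the spare ones.

Let $\lambda_1\leq\cdots\leq\lambda_{6m}$ be the list containing $e$ and $M-e$ once for each $e\in[1..3q]$, together with $6(m-q)$ copies of $M/2$. Its sum is $3mM$. Set $\Dom(v_h)=[\lambda_h..d]$ for $h\leq6m$, and $\Dom(v_{6m+1})=[1..M]$. The rest of $V$ consists of $m$ blocks of seven variables. In block $j$, the first domain is $[z_j-1..d]$, the last one is $[1..z_j+1]$, and the five others are $[1..d]\setminus\{z_j\}$. All the domains in $U$ have shape $1010$, and all those in $V$ have shape $101$.

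Assume that an exact cover exists. If $S_j$ belongs to it, give the main variables their thresholds and the spare ones the value $z_j+1$. Otherwise, give the spare variables their thresholds and the main ones the value $z_j-1$. The sorted list begins with $\lambda_1,\ldots,\lambda_{6m},M$, and $z_j$ is at one end of block $j$. We thus have a support.

Conversely, consider a support. The first $6m+1$ entries of $V$ are at most $M$, and the entries of block $j$ lie in $[z_j-1..z_j+1]$. The value $z_j$ occurs exactly once, at one end of the block. If it comes first, the six spare variables take the value $z_j+1$ and the main ones are at most their thresholds; we then select $S_j$. If it comes last, the six main variables take the value $z_j-1$ and the spare ones are at most their thresholds.

The entries $v_1,\ldots,v_{6m}$ are therefore the values of variables bounded by thresholds of total $3mM$. Since $v_h\geq\lambda_h$ and $\sum\lambda_h=3mM$, all these inequalities are equalities. These thresholds thus form the list $\lambda$. Each $e\in[1..3q]$ occurs once in $\lambda$, so it belongs to exactly one selected triple.
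\end{proof}

\subsection*{Restricting the scopes}

The {\em graph} of a set of table constraints on $V$ has the ordered vertex set $[1..n]$, with an edge between $j\neq j'$ when $v_j$ and $v_{j'}$ occur in a common scope. Its {\em width} is the largest size, over all $j$, of a matching between $[1..j]$ and $[j+1..n]$. This is maximum matching width \cite{vatshelle}, taken along the given order.

For the hardness proof, we first show that interval domains can express comparisons between distant entries of $V$. Cut the positions $[1..m]$ into consecutive groups, and give the groups disjoint intervals of values, called {\em ranges}, in increasing order. A {\em bit position} $j$ forms a group by itself and has a range $\{o_j,o_j+1\}$. Its {\em bit} is $v_j-o_j$. Two pairs $(j,j')$ and $(h,h')$ {\em cross} if $j<h<j'<h'$.

\begin{claim}\label{c:laminar}
Let $H$ be a set of pairs $(j,j')$ of bit positions, with $j<j'$, no two of which cross. One can build in polynomial time $m$ interval domains with the following property. A nondecreasing list whose entries lie in their ranges is the sorted list of an assignment if and only if, for every $(j,j')\in H$, the bit of $j$ is at least the bit of $j'$.
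\end{claim}

\begin{proof}
With each $(j,j')\in H$ associate the interval $[o_j+1..o_{j'}]$ and the {\em demand} $j'-j$. Add the interval of all the values, with demand $m$. Any two intervals of this family are nested or disjoint. The demand of each is at least the total demand of the maximal members strictly included in it. Use each interval as a domain as many times as the difference between these two numbers.

In the notation of Claim \ref{c:hall}, $g(I)$ is then the total demand of the maximal members included in $I$. The condition of that claim thus says that each member contains at least as many entries as its demand. If $j$ and $j'$ have bits $\beta$ and $\beta'$, the interval $[o_j+1..o_{j'}]$ contains exactly $j'-j+\beta-\beta'$ entries.
\end{proof}

\begin{claim}\label{c:two}
It is NP-hard to decide whether $\sort(U,V)\wedge\sort(U',V')$, together with one binary table constraint on each pair $(v_j,v'_j)$, has a support, even when all the domains are intervals.
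\end{claim}

\begin{proof}
We reduce from planar monotone 3SAT with a given rectilinear drawing, which is NP-complete \cite{deberg}. Each clause has at most three literals, either all positive or all negative. The variables lie on a line, the positive clauses are drawn above it and the negative ones below it, without crossings. The drawing gives a left-to-right order of the positive occurrences, compatible with the order of the variables, in which no pair of occurrences from one clause crosses a pair from another. The same holds for the negative occurrences.

{\em Positions.} For each variable in turn, create one position for each of its negative occurrences and then one for each of its positive occurrences, following these orders. Insert a {\em triple} of positions immediately after the last occurrence of each positive clause, and immediately before the first occurrence of each negative clause.

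An occurrence is a bit position in both $V$ and $V'$, and its binary constraint makes the two bits equal. The triple of a positive clause consists of three bit positions in $V$, and such a position is {\em active} if its bit is $1$. The triple of a negative clause consists of three bit positions in $V'$, and such a position is active if its bit is $0$. In the other list, a triple is a single group whose range has three values, written $1<2<3$ here. The binary constraints allow the following values in that list.
\begin{center}
\begin{tabular}{l|ccc}
 & first position & second position & third position\\ \hline
active & $1$ & $2$ & $3$\\
not active & $2$ & $1$ or $3$ & $2$
\end{tabular}
\end{center}
These three values can be chosen in nondecreasing order if and only if at least one position of the triple is active.

{\em Comparisons.} We define sets $H$ and $H'$ of pairs, for $V$ and $V'$ respectively. Pair the occurrences of each clause with distinct positions of its triple, so that these pairs are nested. Put the pairs in $H$ for a positive clause, and in $H'$ for a negative one. If a position of the triple is left unpaired, its binary constraint forbids it to be active. Next, for consecutive occurrences $j<j'$ of the same variable, put $(j,j')$ in $H$ if $j$ is negative, and in $H'$ if $j$ is positive. Such a pair encloses no bit position of the list concerned, so it crosses no pair of its set. The pairs coming from clauses of the same sign do not cross either, since each triple is adjacent to an occurrence of its clause. Claim \ref{c:laminar} now provides the domains in $U$ and $U'$.

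{\em Correctness.} The comparisons express two facts. First, an active position requires its paired occurrence to have bit $1$ in a positive clause, and bit $0$ in a negative clause. Second, the bits of the occurrences of each variable are nonincreasing.

Given a satisfying truth assignment, give each occurrence the value of its variable, and activate in each triple one position paired with a true literal. This yields a support. Conversely, given a support, make a variable true if one of its positive occurrences has bit $1$. Every positive clause is then satisfied. Every negative clause has an occurrence with bit $0$. The positive occurrences of the same variable come later, so they also have bit $0$, and this variable is false.
\end{proof}

\begin{thm}\label{t:scope}
Let $\cG$ be a class of ordered graphs closed under deleting vertices and edges. Consider $\sort(U,V)$ with interval domains in $U$, together with table constraints on $V$ whose graph belongs to $\cG$. The problem is polynomial if the graphs in $\cG$ have bounded width. Otherwise it is NP-hard.
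\end{thm}

\begin{proof}
Assume that the width is at most $k$. We build an automaton for the table constraints. For $j\in[0..n]$ and $S\subseteq[1..j]$, let $N_j(S)$ be the set of the neighbours of $S$ in $[j+1..n]$, and let $f_j(S)=|N_j(S)|-|S|$. The function $f_j$ is submodular, so it has a largest minimiser $S_j$. The set
$$C_j=([1..j]\setminus S_j)\cup N_j(S_j)$$
is a minimum vertex cover of the edges between $[1..j]$ and $[j+1..n]$. By K\H{o}nig's theorem $|C_j|\leq k$, so $S_j$ can be found by enumeration in polynomial time. Note that $C_0=C_n=\emptyset$.

We have $S_j\subseteq S_{j+1}$. Indeed, $f_{j+1}$ is submodular and $f_j-f_{j+1}$ is nondecreasing on the subsets of $[1..j]$, hence
\begin{align*}
f_{j+1}(S_j\cup S_{j+1})-f_{j+1}(S_{j+1})
&\leq f_{j+1}(S_j)-f_{j+1}(S_j\cap S_{j+1})\\
&\leq f_j(S_j)-f_j(S_j\cap S_{j+1})\leq0.
\end{align*}
It follows that, for each vertex $i$, the indices $j$ with $i\in C_j$ form an interval, which is empty or contains $i-1$ or $i$. Put $B_j=C_{j-1}\cup\{j\}\cup C_j$. The indices $j$ with $i\in B_j$ then form an interval containing $i$.

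Consider an edge with endpoints $i<i'$. Let $j$ be the first index in $[i..i'-1]$ with $i\in S_j$, or $j=i'$ if there is none. Both endpoints belong to $B_j$. Since pairwise intersecting intervals have a common point, every scope is included in some $B_j$.

The states of the automaton are the pairs $(j,\alpha)$, where $\alpha$ assigns values to the variables indexed by $C_j$. The state with $j=0$ is initial, and the state with $j=n$ is final. A transition reads $c$ from $(j-1,\alpha)$ to $(j,\alpha')$ if $\alpha$, $\alpha'$ and $v_j=c$ agree with one another and satisfy the constraints whose scope is included in $B_j$. Along an accepting run, all the stored values of $v_i$ equal the $i$th letter. The automaton therefore accepts exactly the solutions of the table constraints. It has at most $nd^{2k+1}$ transitions, and Theorem \ref{t:main} applies.

Assume now that the width is unbounded. By the Erd\H{o}s--Szekeres theorem, a matching with $m^2$ edges between a prefix and a suffix contains $m$ edges whose right endpoints are monotone in their left endpoints. Thus $\cG$ contains, on the vertex set $[1..2m]$, the matching with edges $\{j,m+j\}$ or the matching with edges $\{j,2m+1-j\}$. One of the two types occurs for infinitely many $m$, and hence for all $m$.

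Take an instance from Claim \ref{c:two}, with lists of length $m$ and values in $[1..d]$. In $U'$ and $V'$, replace each value $c$ by $d+c$ for the first type, and by $2d+1-c$ for the second type. The two sortedness constraints are then equivalent to a single one on $U$ and $U'$. Its sorted list is $V$ followed by $V'$, respectively by $V'$ reversed. The binary constraints have the required graph.
\end{proof}

\begin{rem}\rm
The constraints on the pairs $\{j,2m+1-j\}$ are described by a grammar of polynomial size, with rules $X_j\to c\,X_{j+1}\,c'$ and $X_{m+1}\to\varepsilon$. Unless P$=$NP, the automaton in Theorem \ref{t:main} therefore cannot be replaced by a context-free grammar. Nor can our grammar be replaced by a small automaton. Apply Claim \ref{c:laminar} to $2m$ bit positions and the pairs $(j,2m+1-j)$. All the $2^m$ palindromes of bits are allowed, but exchanging the second halves of two distinct palindromes always produces a forbidden list. An automaton for the sorted lists thus needs at least $2^m$ states.
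\end{rem}

\subsection*{Restricting the relations}

A {\em copy} of a finite relation $\rho\subseteq\Z^r$ is obtained by renaming the values in each coordinate with a strictly increasing map, which may depend on the coordinate. The relation is {\em closed} under minimum or maximum (of two tuples), or under median (of three tuples), if applying this operation coordinatewise to tuples of $\rho$ always gives a tuple of $\rho$. These properties pass to copies.

\begin{thm}\label{t:lang}
Let $\Gamma$ be a set of finite relations. Consider $\sort(U,V)$ with interval domains in $U$ and arbitrary domains in $V$, together with table constraints on $V$ that are copies of relations in $\Gamma$. A scope may repeat a variable. The problem is polynomial if all the relations in $\Gamma$ are closed under minimum, or all under maximum, or all under median. Otherwise it is NP-hard.
\end{thm}

\begin{proof}
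Put $v_0=0$ and $v_{n+1}=d+1$. A nondecreasing list has fewer than $g$ entries in $[a..b]\subseteq[1..d]$ if and only if $v_j<a$ and $v_{j'}>b$ for some $j<j'\leq j+g$. By Claim \ref{c:hall}, we may thus eliminate $U$ and replace $\sort(U,V)$ by the inequalities $v_j\leq v_{j+1}$ and polynomially many conditions ``$v_j\geq a$ or $v_{j'}\leq b$''. These constraints, as well as the domains, are closed under all three operations. A set of table constraints that are all closed under minimum, or all under maximum, is solved by enforcing domain consistency on each of them \cite{jc}. If they are all closed under median, which is a majority operation, then each is the conjunction of its projections on at most two coordinates, and strong path consistency solves the problem \cite{jcc}. Both algorithms are polynomial in $n$, $d$ and the size of the tables.

Assume now that $\rho_1,\rho_2,\rho_3\in\Gamma$ are not closed under minimum, maximum and median respectively. Give every variable in $U$ the domain $[1..d]$, so that sortedness only requires $V$ to be nondecreasing. We form $V$ from groups of consecutive variables, with disjoint and increasing ranges. The order then imposes conditions only within groups. A {\em Boolean} variable has two values, read as $0<1$. We take them far enough apart to leave room for the renamings below, and a constant distance suffices. We express three Boolean relations.

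{\em Disequality.} Let $x,y$ be any two Boolean variables. Take $a,b\in\rho_1$ whose minimum is not in $\rho_1$. Put $x$ in the coordinates where $a_h<b_h$, put $y$ where $a_h>b_h$, and put a variable with a single value elsewhere. Rename $a_h$ and $b_h$ as the values of the variable in coordinate $h$. This constraint allows $(x,y)=(0,1)$ and $(1,0)$, and forbids $(0,0)$. The same construction with $\rho_2$ allows these two pairs and forbids $(1,1)$. Together they express $x\neq y$. With an auxiliary variable we also obtain $x=y$.

{\em Implication.} A group of two Boolean variables with the same domain expresses $x\leq y$.

{\em A relation not closed under majority.} Take three tuples of $\rho_3$ whose median $\mu$ is not in $\rho_3$. For each coordinate $h$, create a group $\alpha_h\leq x_h\leq\beta_h$. Up to a translation of the group, $x_h$ ranges over the values of $\rho_3$ in that coordinate. The Boolean variable $\alpha_h$ takes $\mu_h$ or a value below all of them, and $\beta_h$ takes $\mu_h$ or a value above all of them. Impose the translated copy of $\rho_3$ on the $x_h$, and let $\rho$ be the resulting Boolean relation on the $\alpha_h$ and $\beta_h$. Each of the three tuples yields a tuple of $\rho$: choose $\alpha_h=\mu_h$ exactly when $x_h\geq\mu_h$, and $\beta_h=\mu_h$ exactly when $x_h\leq\mu_h$. The majority of these three tuples has $\alpha_h=\beta_h=\mu_h$ for all $h$, and so it is not in $\rho$.

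Any Boolean instance over $\{\neq,\leq,\rho\}$ can now be simulated, by using fresh groups for each constraint and linking them to the variables of the instance by equalities. By Schaefer's theorem \cite{schaefer}, satisfiability over a finite set of Boolean relations is NP-complete unless they are all $0$-valid, all $1$-valid, all Horn, all dual Horn, all affine or all bijunctive. The relation $\neq$ excludes the first four cases, $\leq$ excludes the fifth, and $\rho$ excludes the sixth.
\end{proof}

\section{Conclusion}\label{s:concl}

We have shown that, over interval domains, sortedness can be propagated together with any automaton on the sorted list, in time polynomial in the number of variables, the number of values and the size of the automaton. To prove that bounds$(\Z)$ consistency is tractable for a symmetric constraint, it is thus enough to build such an automaton in polynomial time. Unless P$=$NP, the result extends neither to other shapes of domains than intervals and co-intervals, nor to context-free side constraints.

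The polynomials have high degree, and our algorithm does not compete with the specialised propagators where these exist. We have not treated stable sorting. We also do not know whether the propagator of Corollary \ref{c:sym} can always be simulated by a decomposition of polynomial size, as is the case for {\sf alldifferent} and global cardinality \cite{decomp}.

\end{document}
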